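# A SHORT PROOF THAT THE REGION OF WEIGHTED ANALYTIC CENTERS IS OPEN AND CONTRACTIBLE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Suppose that $q$ strict linear matrix inequalities (LMIs) define a nonempty bounded region $\mathcal R\subset\mathbb R^n$, and that the gradients of their logarithmic barriers span $\mathbb R^n$ at each point of $\mathcal R$. A theorem of Pressman and Jibrin states that the map from weights to weighted analytic centers is continuously differentiable and open, that its image $\mathcal W$ is open and contractible, and that its preimages are convex cells. We give a short, self-contained proof in which all the topological assertions follow from one orthogonal projection. It also closes two gaps in the original argument. A planar example, checked by hand, shows that $\mathcal W$ need not be convex. A separate argument shows that $\mathcal W$ is contractible whenever $\mathcal R$ is nonempty and bounded, with no condition on the gradients.

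*Key words and phrases:* Weighted analytic center, LMI, semidefinite programming, open mapping, contractibility.

*2020 Mathematics Subject Classification.* 90C22, 90C25, 90C29.

## 1. INTRODUCTION

Interior point methods reach the points of a feasible region by minimizing barrier functions, so it is natural to ask which points are reached as the weights on the constraints vary. Atkinson and Vaidya [1] studied weighted analytic centers of polytopes. Pressman and Jibrin [10] extended the notion to LMIs and described the set of all such centers. Jibrin and Swift [6] then examined its boundary and gave further examples of its topology.

Related questions arise in multiobjective optimization. Hamada et al. [5] and Roy, So and Ma [11] use the implicit function theorem to differentiate the minimizer of a weighted sum of strongly convex functions. Peleg [9] proved that the efficient set of a closed convex set is contractible; see also Luc [7]. That result concerns all efficient points, whereas strictly positive weights may reach only some of them.

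Let $A_i^{(j)}$ be real symmetric $m_j\times m_j$ matrices, and put

$$A^{(j)}(x)=A_0^{(j)}+\sum_{i=1}^n x_iA_i^{(j)},\qquad \mathcal R=\{x\in\mathbb R^n : A^{(j)}(x)\succ0,\ 1\le j\le q\},$$

where $\succ0$ means positive definite. The set $\mathcal R$ is open and convex. On it we define the smooth functions

$$f_j(x)=-\log\det A^{(j)}(x),\qquad \phi_\omega(x)=\sum_{j=1}^q\omega_jf_j(x).$$

Let $M(x)$ be the $n\times q$ matrix with columns $-\nabla f_j(x)$, so that $\nabla\phi_\omega(x)=-M(x)\omega$.

**Assumption 1.1.** Throughout, $\mathcal R$ is nonempty and bounded.

**Assumption 1.2.** Where indicated, $M(x)$ has rank $n$ for every $x\in\mathcal R$.

Both are standing assumptions in [10]. We do not need to impose the other two made there, namely $q>n$ and a linear independence condition on the coefficient matrices.

We write $v>0$ when every entry of the vector $v$ is positive. Set $\mathbf e=(1,\dots,1)^T$, and let $\triangle^{q-1}=\{\omega\in\mathbb R^q:\omega>0,\ \mathbf e^T\omega=1\}$ be the open simplex.

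**Definition 1.1.** For $\omega>0$, the *weighted analytic center* $\psi(\omega)$ is the minimizer of $\phi_\omega$ on $\mathcal R$. The *region of weighted analytic centers* is $\mathcal W=\{\psi(\omega):\omega>0\}$.

The main theorem of [10], stated there as Theorems 3.6 and 3.7, describes $\psi$ and $\mathcal W$ under these assumptions. We prove all of it as Theorem 3.1. The original route uses entrywise formulas for gradients and Hessians, adjugates, a block-diagonal norm computation, and a case distinction on a rank. Two of its steps are also incomplete.

- Openness is deduced from [12, Theorem 9.25]. That theorem requires an invertible derivative, but $q-1$ may exceed $n$.
- Contractibility is deduced from the fact that $\mathcal W$ is a continuous image of a simplex. This does not suffice, since a circle is such an image too.

Our proof uses one standard lemma, proved in Section 2, and the orthogonal projection onto $\ker M(x)$. Projecting a weight vector gives openness. Averaging the projected vectors gives a formula for a weight vector of each $x\in\mathcal W$, and hence a contraction. The implicit function theorem is the only result we quote.

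Two supplements follow the proof. Example 3.1 replaces the numerical nonconvexity example of [10], which has four $5\times5$ constraints in three variables, by a quarter disc. Theorem 3.2 proves contractibility under Assumption 1.1 alone; we have not seen this stated before. We do not revisit the material in [10] on linear constraints, algebraic varieties, repelling paths or redundancy.

## 2. THE WEIGHTED ANALYTIC CENTER

The following lemma is standard. Restricting $\log\det$ to a line is a textbook device [3, §3.1.5], and the last step is the one taken in [10], [5] and [11].

**Lemma 2.1.** *Let $\omega>0$. Each $f_j$ is convex, the Hessian $H_\omega(x)$ of $\phi_\omega$ is positive definite on $\mathcal R$, and the sublevel sets of $\phi_\omega$ are compact. The center $\psi(\omega)$ exists and is unique, and for $x\in\mathcal R$,*

$$x=\psi(\omega)\iff M(x)\omega=0.\tag{2.1}$$

*The map $\psi$ is continuously differentiable on the positive orthant, with*

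$$\psi'(\omega)=H_\omega(\psi(\omega))^{-1}M(\psi(\omega)).\tag{2.2}$$

*Proof.* Fix $x\in\mathcal R$ and $s\neq0$. Let $\lambda_{jk}$ be the eigenvalues of the symmetric matrix $A^{(j)}(x)^{-1/2}\big(\sum_i s_iA_i^{(j)}\big)A^{(j)}(x)^{-1/2}$. For small $t$,

$$f_j(x+ts)=f_j(x)-\sum_k\log(1+t\lambda_{jk}).$$

The second derivative at $t=0$ is $\sum_k\lambda_{jk}^2$, so $f_j$ is convex and $s^TH_\omega(x)s=\sum_{j,k}\omega_j\lambda_{jk}^2$. This sum is positive, because otherwise the bounded set $\mathcal R$ would contain the whole line $x+\mathbb Rs$.

The function $\exp(-\phi_\omega)=\prod_j(\det A^{(j)})^{\omega_j}$ is continuous on the compact closure of $\mathcal R$ and vanishes on its boundary. Hence $\phi_\omega$ has compact sublevel sets and attains its minimum. By strict convexity the minimizer is the only critical point, which gives (2.1).

The implicit function theorem [12, Theorem 9.28] says that, near a zero of a $C^1$ map $F(x,\omega)$ at which $D_xF$ is invertible, the equation $F=0$ has a $C^1$ solution $x(\omega)$ with derivative $-(D_xF)^{-1}D_\omega F$. Take $F=-M(x)\omega$, for which $D_xF=H_\omega$ and $D_\omega F=-M$. By (2.1) the local solution is $\psi$. ☐

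Formula (2.2) is the formula $-J^{-1}M$ of [10], with $J=-H_\omega$ read as the Jacobian of $x\mapsto M(x)\omega$. Note also that $\psi(c\omega)=\psi(\omega)$ for $c>0$, so $\mathcal W=\psi(\triangle^{q-1})$.

## 3. THE REGION $\mathcal W$

### 3.1. The main theorem

**Theorem 3.1.** *Let Assumptions 1.1 and 1.2 hold.*

(a) *The map $\psi$ is the unique map $\triangle^{q-1}\to\mathcal R$ with $M(\psi(\omega))\omega=0$. It is continuously differentiable, with derivative (2.2), and its image is $\mathcal W$.*

(b) *The map $\psi:\triangle^{q-1}\to\mathbb R^n$ is open. In particular, $\mathcal W$ is open.*

(c) *The set $\mathcal W$ is contractible, and hence connected.*

(d) *For each $x\in\mathcal W$, the preimage of $x$ in $\triangle^{q-1}$ is convex and homeomorphic to $\triangle^{q-n-1}$.*

*Proof.* Part (a) is contained in Section 2. Since $M(x)$ has rank $n$, the orthogonal projection of $\mathbb R^q$ onto $\ker M(x)$ is

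$$P(x)=I-M(x)^T\big(M(x)M(x)^T\big)^{-1}M(x),$$

which is continuous on $\mathcal R$. By (2.1),

$$\psi(\omega)=x\ \Rightarrow\ P(x)\omega=\omega,\qquad\qquad P(x)v>0\ \Rightarrow\ \psi(P(x)v)=x.\tag{3.1}$$

(b) Let $U$ be open in $\triangle^{q-1}$. The cone $C=\{c\omega:c>0,\ \omega\in U\}$ is open in $\mathbb R^q$. The two implications in (3.1) give the two inclusions in

$$\psi(U)=\psi(C)=\bigcup_{\omega\in C}\{x\in\mathcal R:P(x)\omega\in C\}.$$

The right side is a union of open sets.

(c) Let $\mu(v)=\max\{0,\min_jv_j\}$, and define

$$\sigma(x)=\int_{[0,1]^q}\mu\big(P(x)v\big)\,P(x)v\;dv.\tag{3.2}$$

The integrand is continuous in $(x,v)$, so $\sigma$ is continuous. Each value of the integrand is either zero or a positive vector in $\ker M(x)$. If $x=\psi(\omega)$ with $\omega\in\triangle^{q-1}$, then by (3.1) the integrand is positive at $v=\omega$, and hence near it. So for $x\in\mathcal W$ we have $\sigma(x)>0$ and $M(x)\sigma(x)=0$; that is, $\psi(\sigma(x))=x$. Therefore

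$$(x,t)\longmapsto\psi\big((1-t)\sigma(x)+t\mathbf e\big),\qquad 0\le t\le1,$$

contracts $\mathcal W$ within itself to the point $\psi(\mathbf e)$.

(d) By (2.1) the preimage is the convex set $\triangle^{q-1}\cap\ker M(x)$. Choose $\omega$ in it. The kernel has dimension $q-n$ and $\mathbf e^T\omega=1$, so $V=\{v\in\ker M(x):\mathbf e^Tv=0\}$ has dimension $q-n-1$. The preimage is

$$\omega+\{v\in V:\gamma(v)<1\},\qquad\text{where }\gamma(v)=\max_j(-v_j/\omega_j).$$

On $V$ the function $\gamma$ is continuous, nonnegative and positively homogeneous. Thus $v\mapsto v/(1-\gamma(v))$ is a homeomorphism from $\{v\in V:\gamma(v)<1\}$ onto $V$, with inverse $u\mapsto u/(1+\gamma(u))$. The same map, with the condition $M(x)v=0$ omitted, shows that each $\triangle^d$ is homeomorphic to $\mathbb R^d$. Take $d=q-n-1$. ☐

The statement in [10] also allows preimages homeomorphic to $\triangle^{q-n}$. Part (d) shows that this case never occurs. Forming a global selection from convex combinations of local ones is a familiar idea, going back at least to Michael [8]. Formula (3.2) carries it out explicitly, without a cover or a selection theorem.

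The next example satisfies both assumptions, yet $\mathcal W$ is neither convex nor equal to $\mathcal R$. These phenomena were found in [10].

**Example 3.1.** Take $n=2$, $q=3$ and

$$A^{(1)}(x)=[x_1],\qquad A^{(2)}(x)=[x_2],\qquad A^{(3)}(x)=\begin{bmatrix}x_1&0&0\\0&1+x_1&x_2\\0&x_2&1-x_1\end{bmatrix}.$$

Then $\mathcal R$ is the open quarter disc $x_1>0$, $x_2>0$, $x_1^2+x_2^2<1$. With $\delta=x_1(1-x_1^2-x_2^2)>0$,

$$M(x)=\begin{bmatrix}1/x_1&0&(1-3x_1^2-x_2^2)/\delta\\0&1/x_2&-2x_1x_2/\delta\end{bmatrix}.$$

This matrix has rank $2$. Its kernel contains a positive vector exactly when both entries of the last column are negative. By (2.1),

$$\mathcal W=\{x\in\mathcal R:3x_1^2+x_2^2>1\}.$$

The points $(0.6,0.1)$ and $(0.3,0.9)$ lie in $\mathcal W$. Their midpoint $(0.45,0.5)$ lies in $\mathcal R\setminus\mathcal W$.

### 3.2. Contractibility without the rank condition

Openness can fail without Assumption 1.2. For instance, three copies of the lower $2\times2$ block of $A^{(3)}$ define the unit disc and give $\mathcal W=\{0\}$. Contractibility survives.

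Our argument applies a quadratic penalty to a standard test for efficiency, in which one minimizes $\sum_jf_j(y)$ subject to $f_j(y)\le f_j(x)$ for all $j$; see [4, Chapter 4]. The continuity step is the usual proof of Berge's maximum theorem [2].

**Theorem 3.2.** *If $\mathcal R$ is nonempty and bounded, then $\mathcal W$ is contractible.*

*Proof.* Write $\phi=\phi_{\mathbf e}$ and $u_+=\max\{u,0\}$. For $x\in\mathcal W$, $t\in[0,1]$ and $y\in\mathcal R$, put

$$G(x,t,y)=t\,\phi(y)+(1-t)\sum_{j=1}^q\big(f_j(y)-f_j(x)\big)_+^2.$$

We claim that $G(x,t,\cdot)$ has a unique minimizer $g(x,t)$, that $g(x,t)\in\mathcal W$, and that $\phi(g(x,t))\le\phi(x)$.

Let $t=0$, and write $x=\psi(\omega)$. The minimum value is $0$, attained at $y=x$. Any minimizer $y$ has $f_j(y)\le f_j(x)$ for all $j$. Hence $\phi_\omega(y)\le\phi_\omega(x)$, which forces $y=x$.

Let $t>0$. The function $u\mapsto u_+^2$ is convex, nondecreasing and $C^1$, so $G(x,t,\cdot)$ is strictly convex and $C^1$ by Lemma 2.1. If $\phi(y)>\phi(x)$, then $G(x,t,y)>t\phi(x)=G(x,t,x)$. So there is a unique minimizer $y$, and it lies in the compact set $\{\phi\le\phi(x)\}$. The vanishing of the gradient at $y$ reads $M(y)\omega=0$, where

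$$\omega_j=t+2(1-t)\big(f_j(y)-f_j(x)\big)_+>0.$$

By (2.1), $y\in\mathcal W$. This proves the claim.

Now let $(x_k,t_k)\to(x,t)$ in $\mathcal W\times[0,1]$. The points $g(x_k,t_k)$ lie in the compact set $\{\phi\le\sup_k\phi(x_k)\}\subset\mathcal R$. Since $G$ is continuous, each of their cluster points minimizes $G(x,t,\cdot)$ and so equals $g(x,t)$. Thus $g$ is continuous. As $g(x,0)=x$ and $g(x,1)=\psi(\mathbf e)$, it is a contraction of $\mathcal W$. ☐

## 4. CONCLUSION

For a nonempty bounded region whose barrier gradients have full rank, we have derived the theorem of Pressman and Jibrin from the optimality condition $M(x)\omega=0$ and the projection onto $\ker M(x)$. The proof gives an explicit contraction of $\mathcal W$ and the exact dimension of every preimage. We have also shown that $\mathcal W$ can be nonconvex already in the plane, and that without the rank condition it may fail to be open but remains contractible.
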